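\documentclass[11pt,oneside,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,palatino}
\usepackage[round]{natbib}
\usepackage[dvipsnames]{xcolor}
\usepackage[colorlinks=true,urlcolor=Mahogany,linkcolor=Mahogany,citecolor=Mahogany]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\nev}{n_{\mathrm{eval}}}
\newcommand{\nall}{n_{\mathrm{all}}}
\newcommand{\RCS}{\mathcal{R}_{\mathrm{CS}}}
\newcommand{\RSL}{\mathcal{R}_{\mathrm{SL}}}
\newcommand{\RJ}{\mathcal{R}_{\mathrm{joint}}}
\newcommand{\hpsi}{\widehat{\psi}}
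\newcommand{\tF}{\widetilde{F}}

\begin{document}

\title{Beyond the Target Risk: Evaluation Suffices for Inference Under Distribution Shift and Selection Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Labeled data from a deployment population would let us estimate a model's risk, test its calibration, audit its subgroups, and retrain it. Under \emph{covariate shift} and \emph{selective labels} such data are unavailable, and \citet{uc} show how to recover the first task: estimating the target risk of a black-box predictor. We prove that this task governs the others, in every statistical model. Suppose that, for each $j$, order $j$ biased records evaluate every black-box predictor as accurately as $j$ labeled target cases would. Then \emph{every} bounded statistic of $k$ labeled target cases has a counterpart, computed from $O(k\log^2k)$ biased records, whose mean squared error is at most six times as large at every parameter value. Tests, confidence sets, and learning algorithms transfer in the same way, even when no synthetic target sample can be generated. For slower polynomial rates of evaluation, the corresponding bound is sharp up to constants. We use this theorem to determine how the two biases compound. If selective labels alone permit evaluation at rate $n^{-a}$ and covariate shift alone at rate $n^{-b}$, with $a,b\le1/2$, then together they permit the rate $n^{-ab}$ up to logarithms. This exponent is optimal even under strict overlap, so two root-$n$ problems can combine into an $n^{-1/4}$ problem. For noisy binary outcomes, we show that a root-$n$ selection correction that works on every subpopulation rules out this loss.
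\end{abstract}

\section{Introduction}

A hospital that is about to adopt a risk score developed elsewhere has many questions about it. Average error is one. The hospital also wants to know whether the score is calibrated on its own patients, which subgroup is served worst, and whether retraining would help. Each question has good answers when labeled cases from that hospital are at hand. Before deployment, they usually are not.

Two biases separate the available data from the desired data. Under \emph{covariate shift} \citep{shimodaira}, the source hospital sees a different mix of patients. Under \emph{selective labels} \citep{lakkaraju}, it records an outcome only when a clinician orders the relevant test. \citet{uc} treat the two together and give a double machine learning (DML) estimator of the target risk of an arbitrary predictor under an arbitrary loss. They close by suggesting that such evaluation can support wider audits of fairness and safety, and that the two biases compound each other. Both suggestions raise a quantitative question. How much of what we could do with labeled target data can be done once risk evaluation is possible? And how much harder are two biases than one?

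Our first contribution answers the first question. Any method that evaluates black-box predictors can be converted into a method that reproduces the accuracy of any bounded statistic of a labeled target sample (Theorem~\ref{thm:main}). The statistic need not be smooth or asymptotically normal. The evaluation method may be biased and nonlinear, and the statistical model is arbitrary. At the parametric rate the conversion costs a factor $\log^2k$ in sample size, and at slower polynomial rates it costs a constant. In these regimes a biased dataset therefore has a single effective sample size, valid for estimation, testing, and classification alike, and risk evaluation measures it. In models that are stable under restriction to subpopulations, it is enough to estimate one number, the prevalence of a noisy binary outcome (Theorem~\ref{thm:prevalence}).

Second, we find the worst-case law by which the two biases compound: their rate exponents multiply (Theorem~\ref{thm:compound}). The upper bound holds in every model. The lower bound holds with all weights bounded by absolute constants, so weak overlap is not its cause. We also give a general condition under which the rate does not deteriorate (Theorem~\ref{thm:nocompound}).

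Finally, we show that the conversion cannot be explained by resampling or imputation. There are models in which every statistic transfers at constant cost, although no procedure can output data resembling a labeled target sample (Proposition~\ref{prop:nosim}). All of our results concern sample size. The conversion is explicit, but in general it takes exponential time.

\subsection{Background and Related Work}

\paragraph{Covariate shift and selective labels:}
Doubly robust risk estimators are available under covariate shift \citep{morrison}, under selective labels \citep{coston}, and under both \citep{uc}. When the weights are known and bounded, rejection sampling produces an exact target sample to which any procedure can be applied \citep{zadrozny}. Our results cover models in which the weights cannot be estimated at all. With unbounded weights, the value of source data is often described by a transfer exponent \citep{hanneke,kpotufe}, and such exponents multiply along a chain of shifts. Theorem~\ref{thm:compound} establishes a product law for the minimax rates themselves, whatever structure makes those rates attainable.

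\paragraph{Double machine learning and oracle rates:}
Building on \citet{rrz}, a large literature recovers full-data rates for particular classes of problems. Examples are risk minimization with an orthogonal loss \citep{foster}, regression with a stable second stage \citep{kennedy}, and pathwise differentiable Hilbert-valued parameters \citep{luedtke}. \citet{schisterman} and \citet{mao} correct U-statistics of fixed order, and \citet{miao} give a task-agnostic correction based on summary statistics. Each of these works fixes a correction and imposes structure on the task. We assume only that some accurate evaluator exists. This matters because DML can be suboptimal for the underlying linear functionals \citep{hoif,hirshberg,gu}.

\paragraph{Comparison of experiments:}
One experiment dominates another in the sense of \citet{blackwell} and \citet{lecam} when it can simulate the other's data. The weaker \emph{less noisy} order of \citet{korner} has a $\chi^2$ characterization \citep{makur} and is preserved under products \citep{pw}. Our Lemma~\ref{lem:substitute} follows the coordinate-by-coordinate pattern of those tensorization arguments, in a pointwise form that tolerates bias. To our knowledge, it was not known that rates of estimation for linear functionals force such a comparison.

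\paragraph{Bias reduction:}
Lemma~\ref{lem:multilevel} is an instance of multilevel Monte Carlo \citep{giles} in the randomized form of \citet{mcleish} and \citet{rhee}. We index the levels by the sample size of an evaluator.

\paragraph{Statistical queries:}
Evaluating a black-box loss amounts to answering a statistical query. \citet{feldman} simulate a query on $k$ observations by queries on one observation, for families whose densities are bounded by $\gamma$ relative to a common law. They use about $\gamma^{k-1}k^3$ queries of tolerance of order $1/k$, and a single such query costs order $k^2$ records at the root-$n$ rate. Without the density bound they prove exponential separations in query complexity. We count records, and need no condition on the family.

\paragraph{Notation:}
We write $z_{s:t}=(z_s,\dots,z_t)$ and $[u]_0^1=\min\{1,\max\{0,u\}\}$. Expectations in the source and target populations are $\EE_S$ and $\EE_T$. The constants $C$ and $C'$ may change between occurrences and depend only on the constants in the hypotheses at hand.

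\section{Problem Setting}

A parameter $\theta$ specifies source and target covariate laws $P_S$ and $P_T$ on $\mathcal X\subset\RR^m$, an outcome law $K(\cdot\mid x)$ shared by the two populations, and a labeling probability $\pi_S(x)$. In the source, the label indicator $D\sim\operatorname{Bern}(\pi_S(X))$ is independent of $Y$ given $X$. A \emph{model} $\Theta$ is any set of such parameters. We observe i.i.d.\ \emph{records}
\begin{equation}\label{eq:record}
W=(X,\;D,\;D\cdot Y,\;X'),
\end{equation}
each consisting of a source unit and an independent target covariate $X'\sim P_T$. Pairing source and target units converts the pooled sample of \citet{uc} into a proportional number of records, except with exponentially small probability. The data we would like to have are i.i.d.\ \emph{labeled target cases} $Z\in\mathcal Z$, with law $P_T(dx)K(dy\mid x)$.

A predictor $f$ and a loss $\ell$ with values in $[0,1]$ define $L(x,y)=\ell(f(x),y)$ and the \emph{target risk}
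\[
\psi_\theta(L)\coloneqq\EE_\theta[L(Z)].
\]
Since $f$ and $\ell$ are black boxes, $L$ ranges over all measurable functions $\mathcal Z\to[0,1]$ (take $f$ to be a Borel injection). An \emph{evaluator} is a rule that maps $L$ and $n$ records to an estimate $\hpsi(L)$. Throughout, rules that take a function as input are required to preserve measurability: if $L_u(z)$ is jointly measurable in $(u,z)$, then $\hpsi(L_u)$ is jointly measurable in $u$ and the records.

A holdout set of $j$ labeled target cases estimates $\psi_\theta(L)$ with mean squared error $\Var_\theta(L)/j$, where $\Var_\theta(L)\coloneqq\Var_\theta(L(Z))$. We compare the cost of matching this one procedure with the cost of matching all procedures. Both definitions allow a tolerance $\delta\in[0,1]$, which the reader may first take to be zero.

\begin{definition}[Cost of evaluation]\label{def:eval}
For $j>0$, $\nev(j,\delta)$ is the least $n\ge1$ for which an evaluator using $n$ records satisfies
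\[
\EE_\theta\big[(\hpsi(L)-\psi_\theta(L))^2\big]\le\frac{\Var_\theta(L)+\delta}{j}\qquad\text{for all $\theta\in\Theta$ and all $L$.}
\]
\end{definition}

\begin{definition}[Cost of inference]\label{def:all}
For an integer $k\ge1$, $\nall(k,\delta)$ is the least $n\ge1$ for which some rule maps each statistic $F:\mathcal Z^k\to[0,1]$ to a statistic $\tF$ of $n$ records such that
\begin{equation}\label{eq:match}
\EE_\theta\big[(\tF(W_{1:n})-c)^2\big]\le6\Big(\EE_\theta\big[(F(Z_{1:k})-c)^2\big]+k\delta\Big)\qquad\text{for all $\theta\in\Theta$ and $c\in[0,1]$.}
\end{equation}
\end{definition}

Either cost is infinite if no such $n$ exists. Since $c$ may depend on $\theta$, requirement \eqref{eq:match} covers every estimand at once. It also holds separately at each $\theta$, so $\tF$ inherits any adaptivity that $F$ has.

\section{From the Target Risk to General Inference}

Our main result bounds the cost of inference above and below by the cost of evaluation.

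\begin{theorem}[Evaluation suffices for inference]\label{thm:main}
In every model, for every $k\ge1$ and $\delta\in[0,1]$, with $J=\lfloor\log_2k\rfloor+2$,
\begin{equation}\label{eq:main}
\nall(k,\delta)\le56\,k\left(\sum_{r=2}^{J}\sqrt{\frac{\nev(2^r,\delta)}{2^r}}\right)^{2}.
\end{equation}
Conversely, $\nall(k,0)\ge\nev(k/6,0)$. Both statements remain true when the laws of $W$ and $Z$ are any two families of distributions indexed by $\theta$.
\end{theorem}

The last sentence means that no identifying assumption is used. If the target risk can be evaluated under selection on unobservables, for instance through an instrument, the theorem applies unchanged. Summing the series in \eqref{eq:main} gives the following.

\begin{corollary}[Effective sample size]\label{cor:rates}
Suppose $\nev(j,\delta)\le Aj^q$ for $1\le j\le4k$, where $q\ge1$. Then
\[
\nall(k,\delta)\le
\begin{cases}
56\,A\,k\log_2^2(2k),&q=1,\\
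C_q\,A\,k^q,&q>1,
\end{cases}
\]
where $C_q$ depends only on $q$. In particular, if $\nev(j,0)$ has order $j^q$, then $\nall(k,0)$ has order $k^q$, up to a factor $\log^2k$ when $q=1$.
\end{corollary}

Many procedures output a decision or a set. These transfer as well.

\begin{corollary}[Tests, confidence sets, and classifiers]\label{cor:sets}
Let $\mathcal C=\mathcal C(Z_{1:k})$ be a subset of a measurable space $\mathcal T$, with $\one\{t\in\mathcal C(z_{1:k})\}$ jointly measurable. There is a set $\widetilde{\mathcal C}$ computed from $\nall(k,\delta)$ records such that, for all $\theta$ and all $t\in\mathcal T$,
\[
\PP_\theta(t\in\widetilde{\mathcal C})\le24\big(\PP_\theta(t\in\mathcal C)+k\delta\big),\qquad
\PP_\theta(t\notin\widetilde{\mathcal C})\le24\big(\PP_\theta(t\notin\mathcal C)+k\delta\big).
\]
\end{corollary}

Take $\delta=0$. When $\mathcal T$ is a single point, any test keeps both error probabilities up to a factor $24$, however small they are. When $\mathcal C$ is a confidence set, its noncoverage probability and expected size grow by at most that factor. When $\mathcal C$ is the positive region of a trained binary classifier, so does its expected excess risk over the Bayes rule, because that risk integrates the probability of disagreeing with the Bayes rule against a nonnegative weight. Likewise, applying \eqref{eq:match} at each covariate value transfers any $[0,1]$-valued regression method, with a factor $6$ in integrated squared error.

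The proof of Theorem~\ref{thm:main} starts from the observation that $F$, with all arguments but one held fixed, is a black-box loss. We can therefore remove its last argument by calling the evaluator, remove the next argument by calling the evaluator on the result, and so on. The difficulty is that biases accumulate over the $k$ nested calls. Each call needs squared bias of order $1/k$ relative to the variance of its input. Running the evaluator at that accuracy every time would cost $k^2$ records, even at the parametric rate.

Variances, however, do not accumulate, because the noise of each call replaces the noise of the observation it removes. Each call may therefore be as noisy as a single labeled case. A multilevel combination that uses cheap evaluators often and expensive ones rarely achieves this pairing of small bias and constant relative variance. At the parametric rate it reads $O(\log^2k)$ records on average. The full proof is in Appendix~\ref{app:main}.

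\subsection{The double machine learning evaluator}

The multilevel step is unnecessary when the evaluator already has small bias. We illustrate with the estimator of \citet{uc}. Let $\omega=(dP_T/dP_S)/\pi_S$, and let $\widehat\omega$ and $\widehat K$ be estimates from an auxiliary sample, which we treat as fixed. In our sampling scheme, their estimator averages
\begin{equation}\label{eq:dml}
\widehat\mu(X')+D\,\widehat\omega(X)\big(L(X,Y)-\widehat\mu(X)\big),\qquad\widehat\mu(x)=\int L(x,y)\,\widehat K(dy\mid x).
\end{equation}
Write $\chi^2(x)$ for the $\chi^2$-divergence of $\widehat K(\cdot\mid x)$ from $K(\cdot\mid x)$.

\begin{proposition}[Nested DML]\label{prop:dml}
Given $\widehat\omega$, $\widehat K$, and $\overline\omega\ge1$, every $F:\mathcal Z^k\to[0,1]$ has a counterpart $\tF$ using $\lceil20\overline\omega\rceil k$ records with the following property. At every $\theta$ with $0\le\widehat\omega\le2\omega\le2\overline\omega$ and $\chi^2\le1$, and for every $c\in[0,1]$,
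\[
\EE_\theta[(\tF-c)^2]\le e^{2k\Delta}\,\EE_\theta[(F-c)^2],\qquad
\Delta\coloneqq\EE_T\big[(1-\widehat\omega/\omega)^2\chi^2\big].
\]
\end{proposition}

Thus $k^{-1/4}$ rates in $L_4(P_T)$ for $1-\widehat\omega/\omega$ and for $\chi$ suffice to transfer every statistic at constant cost.

\subsection{When one number suffices}

Definition~\ref{def:eval} concerns all losses, and asks for errors that scale with their variance. Both requirements follow from a guarantee for the mean outcome alone, provided that guarantee survives restriction to subpopulations. For binary $Y$, write $\eta(x)=K(\{1\}\mid x)$.

\begin{assumption}[Prevalence is estimable in subpopulations]\label{ass:sub}
The outcome is binary, and there are constants $\kappa,a\in(0,1/2]$ and $A\ge1$ such that:
\begin{enumerate}
\item[(i)] $\kappa\le\eta\le1-\kappa$ and $dP_T/dP_S\le1/\kappa$ for every $\theta\in\Theta$.
\item[(ii)] For each $n$ there is a statistic $\widehat y_n\in[0,1]$ of $n$ records with the following property. For every $\theta\in\Theta$ and every $G\subset\mathcal X$ with $P_T(G)>0$, if the records are drawn with both $P_S$ and $P_T$ conditioned on $G$, then
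\[
\EE\big[(\widehat y_n-\EE_T[Y\mid X\in G])^2\big]\le An^{-2a}.
\]
\end{enumerate}
\end{assumption}

If $\Theta$ is closed under such conditioning, part (ii) says only that the target prevalence can be estimated at rate $n^{-a}$ uniformly over $\Theta$.

\begin{theorem}[Prevalence suffices for inference]\label{thm:prevalence}
Under Assumption~\ref{ass:sub}, for all $k\ge1$ and $\delta\in(0,1]$,
\[
\nall(k,\delta)\le C\big(k\log^2(2k)\log(2/\delta)\big)^{1/(2a)}.
\]
\end{theorem}

With $\delta=k^{-3}$, the additive term in \eqref{eq:match} has order $k^{-2}$, and $n$ records are worth order $n^{2a}/\log^3n$ labeled target cases. If $n^{-a}$ is the minimax rate for the prevalence over $\Theta$, they cannot be worth more than order $n^{2a}$ cases, since $F$ may be the sample mean of $Y$. Up to logarithms, the effective sample size is then the reciprocal of the minimax mean squared error for one scalar.

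The next result applies this to a model in which the product-rate condition of DML is unavailable.

\begin{corollary}[Arbitrary shift and selection]\label{cor:balance}
Let $\mathcal M$ be a pointwise measurable class of functions $\mathcal X\to[\kappa,1-\kappa]$ such that $\EE\sup_{g\in\mathcal M}|\sum_{i\le n}\epsilon_ig(x_i)|\le A\sqrt n$ for all $n$ and all $x_{1:n}$, where the $\epsilon_i$ are independent uniform signs. Let $\Theta$ consist of all parameters with $\eta\in\mathcal M$, $\pi_S\ge\kappa$, and $\kappa\le dP_T/dP_S\le1/\kappa$. Then $\nall(k,k^{-3})\le Ck\log^3k$ for $k\ge2$.
\end{corollary}

The condition holds, for example, when $\mathcal M$ lies in a ball of a separable reproducing kernel Hilbert space with a bounded kernel. The shift and the selection rule are arbitrary measurable functions within the stated bounds. Proofs for this subsection are in Appendix~\ref{app:prevalence}.

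\section{Compounding of Covariate Shift and Selective Labels}

A model $\Theta$ defines three evaluation problems. In each, we consider the root mean squared error from $n$ observations, maximized over $\theta$ and $L$ and minimized over evaluators.
\begin{center}
\begin{tabular}{llll}
\hline
Problem & One observation & Estimand & Minimax error\\
\hline
Selective labels only & $(X,D,DY)$ & $\EE_S[L]$ & $\RSL(n)$\\
Covariate shift only & $(X,Y,X')$ & $\EE_T[L]$ & $\RCS(n)$\\
Both & $(X,D,DY,X')$ & $\EE_T[L]$ & $\RJ(n)$\\
\hline
\end{tabular}
\end{center}

It is not evident that solutions to the first two problems yield any solution to the third. A shift correction consumes a fully labeled source sample and may depend on it nonlinearly, whereas a selection correction returns only estimates of source averages. Theorem~\ref{thm:main} connects the two, because it lets us treat the entire shift correction as the statistic $F$.

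\begin{theorem}[Rate exponents multiply]\label{thm:compound}
Let $a,b\in(0,1/2]$.
\begin{enumerate}
\item[(i)] In every model with $\RSL(n)\le An^{-a}$ and $\RCS(n)\le An^{-b}$ for all $n$,
\[
\RJ(n)\le C\left(\frac{\log^3n}{n}\right)^{ab}\qquad\text{for all $n\ge2$.}
\]
\item[(ii)] There is a model with binary outcomes, $\pi_S\ge1/4$, $dP_T/dP_S\le4$, and $1/4\le\eta\le3/4$ in which, for all $n$,
\[
\RSL(n)\le Cn^{-a},\qquad\RCS(n)\le Cn^{-b},\qquad\RJ(n)\ge n^{-ab}/C.
\]
\end{enumerate}
\end{theorem}

At $a=b=1/2$, each bias alone can be corrected at the parametric rate, while the best rate guaranteed for both together is $n^{-1/4}$. The model in part (ii) satisfies all four identifying assumptions of \citet{uc}. In it, the shift can be corrected only with help from the outcomes of a rare group of source patients, and selection conceals the prevalence in that group. The group is too small for this to matter to source risks, but it matters a great deal to the target risk.

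This mechanism requires a selection correction that is poor on a small subpopulation. Excluding that possibility improves the law.

\begin{theorem}[No compounding at the parametric rate]\label{thm:nocompound}
Suppose Assumption~\ref{ass:sub} holds for the model obtained from $\Theta$ by replacing each $P_T$ with $P_S$. Then, for all $k\ge2$,
\[
\RJ(n)\le\sqrt6\,\big(\RCS(k)+1/k\big)\qquad\text{whenever }n\ge C(k\log^3k)^{1/(2a)}.
\]
\end{theorem}

The hypothesis concerns only the classical problem of estimating a mean with outcomes missing at random. When that problem has a root-$n$ solution on every subpopulation, the joint problem attains the rate of covariate shift alone, up to logarithms and the $1/k$ term. No assumption is made on the shift or on how it is corrected. Both theorems are proved in Appendix~\ref{app:compound}.

\section{Robustness Checks}

We examine whether Theorem~\ref{thm:main} survives a stronger conclusion or a weaker hypothesis.

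\paragraph{Synthetic data:}
One might hope to generate a synthetic labeled target sample and pass it to $F$. This can fail even under the conditions of Proposition~\ref{prop:dml}.

\begin{proposition}[Inference without simulation]\label{prop:nosim}
For every $k\ge8$ and every $n$, there is a model with $\nall(k,0)\le30k$ in which the following holds. For every randomized map from $n$ records to $\mathcal Z^k$, there is a $\theta$ at which the law of the output is at total variation distance at least $1-3e^{-\sqrt k/46}$ from the law of $Z_{1:k}$.
\end{proposition}

Here $n$ may be arbitrarily large compared with $k$. In the construction (Appendix~\ref{app:nosim}), a synthetic case can have a realistic covariate or a realistic label, but not both. The signed combination \eqref{eq:dml} faces no such constraint.

\paragraph{Errors that do not scale with the variance:}
Suppose an evaluator has mean squared error $O(1/n)$ for all losses, with no improvement for losses of small variance. Then $\nev(j,\delta)=O(j/\delta)$, and Corollary~\ref{cor:rates} gives $\nall(k,1/(400k))=O(k^2\log^2k)$. The exponent $2$ cannot be lowered in general. Otherwise, the proof of Theorem~\ref{thm:compound}(i) with $a=b=1/2$ would give a rate faster than $n^{-1/4}$, contradicting part (ii). Such an evaluator therefore guarantees only about $\sqrt n$ labeled cases from $n$ records.

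\section{Conclusion}

We have shown that the ability to evaluate black-box predictors carries with it the ability to estimate, test, and learn as if labeled target data were available, at nearly the same exchange rate. A better evaluator in the sense of Definition~\ref{def:eval} thus improves the guarantees for all of these tasks. The same theorem allows corrections for different biases to be composed, and it yields the sharp worst-case exponent for covariate shift and selective labels together.

These results have limits. Nested evaluation takes time exponential in $k$ in general, so our bounds describe what the data permit and do not supply a practical algorithm. We do not know whether the factor $\log^2k$ at the parametric rate is necessary. The model in Theorem~\ref{thm:compound}(ii) ties the outcome law to the shift and to the selection rule, and we have not determined the worst case under strict overlap when these vary independently. Nor do we know whether Theorem~\ref{thm:nocompound} is sharp for $a<1/2$.

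\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main} and Corollaries~\ref{cor:rates} and~\ref{cor:sets}}\label{app:main}

Write $v_\theta(L)=\Var_\theta(L)+\delta$. A \emph{block} $B$ is a collection of records together with auxiliary randomness. Let $U(L;B)$ be a real-valued rule, and let $B_1,\dots,B_k$ be i.i.d.\ blocks. Given $F:\mathcal Z^k\to[0,1]$, set $F_k=F$ and define, for $t=k,\dots,1$,
\begin{equation}\label{eq:nest}
F_{t-1}(z_{1:t-1};B_{t:k})\coloneqq\Big[\,U\big(z\mapsto F_t(z_{1:t-1},z;B_{t+1:k})\,;\,B_t\big)\Big]_0^1.
\end{equation}
By induction, each $F_t$ is jointly measurable with values in $[0,1]$, so the input to $U$ is a valid loss. The final output $F_0$ is a function of the blocks alone. Its construction involves neither $\theta$ nor $c$.

\begin{lemma}[Substitution]\label{lem:substitute}
Fix $\theta$ and $\Delta\ge0$. Suppose that, for every $L$,
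\begin{equation}\label{eq:biasvar}
\Var_\theta\big(U(L;B)\big)\le\tfrac12v_\theta(L),\qquad
\big(\EE_\theta U(L;B)-\psi_\theta(L)\big)^2\le\Delta\,v_\theta(L).
\end{equation}
Then $\EE_\theta[(F_0-c)^2]\le(1+2\Delta)^k\big(\EE_\theta[(F-c)^2]+k\delta\big)$ for every $c\in[0,1]$.
\end{lemma}

\begin{proof}
Fix $L$, and put $v=v_\theta(L)$ and $w=|\psi_\theta(L)-c|$. Clipping to $[0,1]$ does not increase the distance to $c$. By \eqref{eq:biasvar} and the inequality $2w\sqrt{\Delta v}\le2\Delta w^2+v/2$,
\begin{align}
\EE_\theta\big[([U(L;B)]_0^1-c)^2\big]
&\le\frac v2+\big(w+\sqrt{\Delta v}\big)^2\le(1+2\Delta)(w^2+v)\notag\\
&=(1+2\Delta)\big(\EE_\theta[(L(Z)-c)^2]+\delta\big).\label{eq:onestep}
\end{align}
Let $Z_1,\dots,Z_k$ be i.i.d.\ and independent of the blocks, and define
\[
e_t=\EE_\theta\big[(F_t(Z_{1:t};B_{t+1:k})-c)^2\big].
\]
Condition on $Z_{1:t-1}$ and $B_{t+1:k}$. The loss passed to $U$ in \eqref{eq:nest} is then fixed, while $Z_t$ and $B_t$ keep their original laws. Applying \eqref{eq:onestep} and taking expectations gives $e_{t-1}\le(1+2\Delta)(e_t+\delta)$. Iterating gives $e_0\le(1+2\Delta)^k(e_k+k\delta)$.
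\end{proof}

\begin{lemma}[Multilevel evaluation]\label{lem:multilevel}
Let $J\ge2$, suppose $n_r\coloneqq\nev(2^r,\delta)$ is finite for $2\le r\le J$, and put $S=\sum_{r=2}^J\sqrt{n_r/2^r}$. There is a rule $U$ satisfying \eqref{eq:biasvar} with $\Delta=2^{-J}$ at every $\theta$. The number of records it reads has mean at most $28S^2$ and is determined by auxiliary randomness that does not depend on $\theta$, $L$, or the records.
\end{lemma}

\begin{proof}
Let $\hpsi_r$ be an evaluator on $n_r$ records with mean squared error at most $2^{-r}v$, where $v=v_\theta(L)$. By Definition~\ref{def:eval}, $n_{r-1}\le n_r$, so $\hpsi_r(L)-\hpsi_{r-1}(L)$ can be computed from one batch of $n_r$ records. Let $\Gamma_{r,1},\Gamma_{r,2},\dots$ be copies of this difference computed on independent batches. By Minkowski's inequality,
\[
\EE_\theta[\Gamma_{r,1}^2]\le(1+\sqrt2)^2\,2^{-r}v\le6\cdot2^{-r}v.
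\]
For $3\le r\le J$, draw independent counts $M_r\sim\operatorname{Poisson}(\lambda_r)$ with $\lambda_r=24S/\sqrt{2^rn_r}$, and set
\[
U(L;B)=\hpsi_2(L)+\sum_{r=3}^J\frac1{\lambda_r}\sum_{i=1}^{M_r}\Gamma_{r,i},
\]
where all batches, including the one used by the first term, are disjoint.

The means telescope to $\EE_\theta U=\EE_\theta\hpsi_J(L)$, so the squared bias is at most $2^{-J}v$. The compound Poisson sum $\sum_{i\le M_r}\Gamma_{r,i}$ has variance $\lambda_r\EE_\theta[\Gamma_{r,1}^2]$. By independence across levels,
\[
\Var_\theta(U)\le\frac v4+\sum_{r=3}^J\frac{6\cdot2^{-r}v}{\lambda_r}
=\frac v4+\frac v{4S}\sum_{r=3}^J\sqrt{\frac{n_r}{2^r}}\le\frac v2.
\]
The expected number of records read is $n_2+\sum_{r=3}^J\lambda_rn_r\le4S^2+24S^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that the right side of \eqref{eq:main} is finite. Use the rule of Lemma~\ref{lem:multilevel} in \eqref{eq:nest}. Since $2^J>2k$, we have $(1+2\Delta)^k\le e$, and Lemma~\ref{lem:substitute} gives
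\[
\EE_\theta[(F_0-c)^2]\le e\big(\EE_\theta[(F-c)^2]+k\delta\big).
\]

It remains to make the number of records deterministic. Let $\xi$ collect the Poisson counts of all $k$ blocks. Although \eqref{eq:nest} may apply $U$ to many losses, every application at step $t$ reads the same records of $B_t$. The total number of records read is thus a function of $\xi$ with mean at most $28kS^2$. Let $\mathcal E$ be the event that this number is at most $56kS^2$. By Markov's inequality, $\PP(\mathcal E)\ge1/2$.

For each value of $\xi$ in $\mathcal E$, assign the required batches to disjoint subsets of a sample of $\lfloor56kS^2\rfloor$ records, and let $F_0^\xi$ be the resulting statistic. Because $\xi$ is independent of the records, $F_0^\xi$ has the conditional law of $F_0$ given $\xi$. Define $\tF=\sum_\xi\PP(\xi\mid\mathcal E)F_0^\xi$. By Jensen's inequality,
\[
\EE_\theta[(\tF-c)^2]\le\EE_\theta[(F_0-c)^2\mid\mathcal E]\le2e\big(\EE_\theta[(F-c)^2]+k\delta\big),
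\]
and $2e<6$. Every step preserves joint measurability in additional parameters of $F$. This proves \eqref{eq:main}.

For the converse, apply \eqref{eq:match} with $\delta=0$ to $F=k^{-1}\sum_iL(z_i)$ and $c=\psi_\theta(L)$. Then $\tF$ is an evaluator with mean squared error at most $6\Var_\theta(L)/k$. Neither direction used any relation between the laws of $W$ and $Z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Since $2^J\le4k$, the sum in \eqref{eq:main} is at most $\sqrt A\sum_{r=2}^J2^{r(q-1)/2}$. For $q=1$ this equals $\sqrt A(J-1)\le\sqrt A\log_2(2k)$. For $q>1$ it is a geometric sum, bounded by a constant multiple of $\sqrt A\,k^{(q-1)/2}$. The final claim follows from these bounds and the converse in Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sets}]
Let $\tF^{(t)}$ be the counterpart of $F^{(t)}=\one\{t\in\mathcal C\}$, and set $\widetilde{\mathcal C}=\{t:\tF^{(t)}>1/2\}$. By Markov's inequality,
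\[
\PP_\theta(t\in\widetilde{\mathcal C})\le4\,\EE_\theta[(\tF^{(t)})^2],\qquad
\PP_\theta(t\notin\widetilde{\mathcal C})\le4\,\EE_\theta[(\tF^{(t)}-1)^2].
\]
Now apply \eqref{eq:match} with $c=0$ and with $c=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dml}}

Let $\mu(x)$ and $\sigma^2(x)$ be the mean and variance of $L(x,Y)$ under $K(\cdot\mid x)$, so that $\Var_\theta(L)=\Var_T(\mu)+\EE_T[\sigma^2]$. By Cauchy--Schwarz,
\[
|\widehat\mu-\mu|=\Big|\int(L-\mu)\Big(\frac{d\widehat K}{dK}-1\Big)dK\Big|\le\chi\sigma\le\sigma.
\]
We have $\EE_S[\pi_S\,\omega\,g]=\EE_T[g]$ for bounded $g$, and $\widehat\omega=0$ wherever $\omega=0$. The bias of \eqref{eq:dml} is therefore $\EE_T[(1-\widehat\omega/\omega)(\widehat\mu-\mu)]$. By Cauchy--Schwarz, its square is at most $\Delta\,\EE_T[\sigma^2]\le\Delta\Var_\theta(L)$.

The two summands of \eqref{eq:dml} are independent. The first has variance at most $2\Var_T(\mu)+2\EE_T[\sigma^2]$. The second has second moment
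\[
\EE_S\big[\pi_S\,\widehat\omega^2\big(\sigma^2+(\widehat\mu-\mu)^2\big)\big]\le8\,\EE_S[\pi_S\,\omega^2\sigma^2]\le8\,\overline\omega\,\EE_T[\sigma^2].
\]
The total variance is thus at most $10\overline\omega\Var_\theta(L)$. The average of \eqref{eq:dml} over a block of $\lceil20\overline\omega\rceil$ records satisfies \eqref{eq:biasvar} with $\delta=0$, and Lemma~\ref{lem:substitute} gives the claim with $\tF=F_0$. \qed

\subsection{Proof of Theorem~\ref{thm:prevalence} and Corollary~\ref{cor:balance}}\label{app:prevalence}

\paragraph{Events:}
Fix $G\subset\mathcal X$, and let $p=P_T(G)$ and $\nu(G)=\EE_T[Y\one\{X\in G\}]$. Among $n$ records, let $N_S$ and $N_T$ count the source and target covariates in $G$, and put $N=\min\{N_S,N_T\}$. Pair the first $N$ source units in $G$ with the first $N$ target covariates in $G$, compute $\widehat y_N$ from these pairs, and set
\[
\widehat\nu(G)=(N_T/n)\,\widehat y_N,\qquad\widehat y_0\coloneqq0.
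\]
If $p=0$, this estimate is almost surely exact. Otherwise, given the indicators of membership in $G$, the pairs are i.i.d.\ records from the conditioned laws. The conditional mean squared error of $\widehat y_N$ for $\nu(G)/p$ is then at most $2A(N+1)^{-2a}$, a bound that also covers $N=0$.

A $\operatorname{Bin}(n,p)$ variable $V$ satisfies $\EE[(V+1)^{-1}]\le1/(np)$. Since $P_S(G)\ge\kappa p$, it follows that $\EE[(N+1)^{-1}]\le2/(\kappa np)$. We now use the decomposition
\[
\widehat\nu(G)-\nu(G)=(N_T/n-p)\,\widehat y_N+p\big(\widehat y_N-\nu(G)/p\big)
\]
and Jensen's inequality, which applies because $2a\le1$, to obtain
\begin{equation}\label{eq:event}
\EE\big[(\widehat\nu(G)-\nu(G))^2\big]\le\frac{2p}n+4Ap^2\Big(\frac2{\kappa np}\Big)^{2a}\le\frac{10A}\kappa\,P_T(G)\,n^{-2a}.
\end{equation}

\paragraph{General losses:}
Write $L(x,y)=u(x)+y\,d(x)$, where $|d|\le1$. By Assumption~\ref{ass:sub}(i),
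\begin{equation}\label{eq:ud}
\Var_\theta(L)\ge\EE_T[\eta(1-\eta)d^2]\ge\tfrac\kappa2\,\EE_T[d^2],\qquad
\Var_T(u)\le2\Var_\theta(L)+2\EE_T[d^2].
\end{equation}
Define the evaluator
\[
\hpsi(L)=\frac1n\sum_{i=1}^nu(X_i')+\int_0^1\Big(\widehat\nu(\{d>t\})-\widehat\nu(\{d<-t\})\Big)\,dt.
\]
Replacing the sample mean by $\EE_T[u]$ and $\widehat\nu$ by $\nu$ gives exactly $\psi_\theta(L)$. By Minkowski's integral inequality and \eqref{eq:event}, the root mean squared error is at most
\[
\sqrt{\Var_T(u)/n}+Cn^{-a}\int_0^1\sqrt{P_T(|d|>t)}\,dt.
\]
By Cauchy--Schwarz, the square of this integral is at most
\[
\int_0^1(t+\delta)P_T(|d|>t)\,dt\cdot\int_0^1\frac{dt}{t+\delta}\le\big(\tfrac12\EE_T[d^2]+\delta\big)\log(2/\delta).
\]
Together with \eqref{eq:ud}, this bounds the mean squared error by $Cn^{-2a}(\Var_\theta(L)+\delta)\log(2/\delta)$. Hence $\nev(j,\delta)\le C(j\log(2/\delta))^{1/(2a)}$ for $j\ge1$. Corollary~\ref{cor:rates} with $q=1/(2a)$ proves Theorem~\ref{thm:prevalence}. \qed

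\begin{proof}[Proof of Corollary~\ref{cor:balance}]
We verify Assumption~\ref{ass:sub} with $a=1/2$, using the standard analysis of minimax balancing weights \citep{kallus,hirshberg}. Part (i) holds by hypothesis. After conditioning on any $G$, the density ratio is at most $\kappa^{-2}$, so the corresponding weight $\omega$ is at most $\kappa^{-3}$. For $\gamma\in[0,\kappa^{-3}]^n$, define
\[
I(\gamma)=\sup_{g\in\mathcal M}\Big|\frac1n\sum_{i=1}^n\big(\gamma_iD_ig(X_i)-g(X_i')\big)\Big|.
\]
This function is continuous in $\gamma$ and does not involve the outcomes. Let $\widehat\gamma$ be the first point of a fixed countable dense subset of the cube at which $I\le\inf I+1/n$, and set $\widehat y_n=[n^{-1}\sum_i\widehat\gamma_iD_iY_i]_0^1$. The error of $\widehat y_n$ is at most
\[
\Big|\frac1n\sum_i\widehat\gamma_iD_i(Y_i-\eta(X_i))\Big|+I(\widehat\gamma)+\Big|\frac1n\sum_i\eta(X_i')-\EE_T[Y\mid X\in G]\Big|.
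\]
Given all covariates and label indicators, the first term involves an average of independent, centered, bounded variables, so its second moment is at most $C/n$. The same bound holds for the third term.

For the second term, compare with $\gamma_i^*=\omega(X_i)$, for which the summands in $I$ are i.i.d.\ and centered. Symmetrization and the contraction principle for bounded multipliers give $\EE I(\gamma^*)\le2A(\kappa^{-3}+1)/\sqrt n$. Changing one record changes $I(\gamma^*)$ by at most $C/n$, so the Efron--Stein inequality gives $\Var(I(\gamma^*))\le C/n$. Thus $\EE[I(\widehat\gamma)^2]\le C/n$. Theorem~\ref{thm:prevalence} with $\delta=k^{-3}$ completes the proof.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:compound} and~\ref{thm:nocompound}}\label{app:compound}

In the two upper bounds, the role of $Z$ is played by a labeled \emph{source} case.

\subsubsection{Proof of Theorem~\ref{thm:compound}(i)}

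Fix $k\ge2$ and put $\delta=1/(400k)$. Apply Definitions~\ref{def:eval} and~\ref{def:all} with observations $(X,D,DY)$ and with $Z=(X,Y)$ drawn from the source. The bound on $\RSL$ gives $\nev(j,\delta)\le C(jk)^{1/(2a)}$ for $j\ge1$. By Corollary~\ref{cor:rates},
\[
\nall(k,\delta)\le Ck^{1/a}\log^2k.
\]

Let $\hpsi_{\mathrm{CS}}(z_{1:k},x'_{1:k})$ be an evaluator for covariate shift alone, applied to the given loss $L$, with root mean squared error at most $\varepsilon=2Ak^{-b}$. Write $\psi=\EE_T[L]$. Set aside $k$ target covariates $X'_{1:k}$ and, for $t\in[0,1]$, define
\[
F^{(t)}(z_{1:k})=\one\{\hpsi_{\mathrm{CS}}(z_{1:k},X'_{1:k})>t\},\qquad c_t=\one\{\psi>t\}.
\]
Let $\tF^{(t)}$ be the counterpart of $F^{(t)}$, computed from independent source units, and let $V_t=\one\{\tF^{(t)}>1/2\}$.

If $|t-\psi|\ge20\varepsilon$, Chebyshev's inequality gives $\PP(F^{(t)}(Z_{1:k})\ne c_t)\le1/400$. Apply \eqref{eq:match} conditionally on $X'_{1:k}$, average over $X'_{1:k}$, and use Markov's inequality to obtain
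\[
\PP(V_t\ne c_t)\le24\Big(\frac1{400}+\frac1{400}\Big)<\frac14.
\]
Repeat the construction independently $T=\lceil8\log k\rceil$ times, and let $\overline V_t$ be the majority vote. By Hoeffding's inequality, $\PP(\overline V_t\ne c_t)\le e^{-T/8}\le1/k$ for these values of $t$.

Our estimate is $\hpsi=\int_0^1\overline V_t\,dt$. Since $\psi=\int_0^1c_t\,dt$,
\[
|\hpsi-\psi|\le40\varepsilon+\int_0^1\one\{|t-\psi|\ge20\varepsilon,\ \overline V_t\ne c_t\}\,dt.
\]
The integral lies in $[0,1]$ and has mean at most $1/k$, so its second moment is at most $1/k$. The root mean squared error is therefore at most $40\varepsilon+k^{-1/2}\le Ck^{-b}$, and at most $C'k^{1/a}\log^3k$ records are used. Take $C'\ge3$ and $k=\lfloor(n/(C'\log^3n))^a\rfloor$. For the finitely many $n$ at which this gives $k<2$, use $\RJ(n)\le1$. \qed

\subsubsection{Proof of Theorem~\ref{thm:compound}(ii)}

We hide a parameter behind random signs on many cells, a device that goes back to \citet{ritov}.

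\paragraph{The model:}
For each integer $k\ge2$, put
\[
M=\lceil k^{2/a-2}\rceil,\qquad H=k^2M\ge k^{2/a},\qquad\varepsilon=k^{-b}/4.
\]
Take $M$ \emph{rare} cells and $H$ \emph{common} cells. A covariate is a pair $x=(i,s)$, where $i$ is a cell and $s\in\{\pm1\}$. Different values of $k$ use disjoint sets of cells, so any single covariate reveals $k$. The covariate space is countable and can be embedded in $\RR$.

A parameter consists of $k$, a sign $\beta$, and a sign $\sigma_i$ for each cell. Write $h(x)=s\sigma_i$. The source law spreads mass $1/k$ uniformly over the rare covariates and mass $1-1/k$ uniformly over the common ones. The target law is uniform over the common covariates with $h(x)=1$. Finally, set
\[
\begin{array}{lll}
\pi_S=\dfrac12+\dfrac h4,&\eta=\dfrac12-\dfrac{\beta h}{16\pi_S}&\text{on rare cells},\\[2ex]
\pi_S=1,&\eta=\dfrac12+\beta\varepsilon h&\text{on common cells}.
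\end{array}
\]
On a rare cell, $\eta$ takes the two values $1/2-\beta/12$ and $1/2+\beta/4$, with average $1/2+\beta/12$. The stated bounds on $\pi_S$ and $\eta$ follow, and $dP_T/dP_S\le2/(1-1/k)\le4$. Let $\Theta$ consist of all these parameters.

\paragraph{Covariate shift alone:}
Write $L=u+yd$ as before. On the support of $P_T$ we have $\eta=1/2+\beta\varepsilon$, so
\begin{equation}\label{eq:csrisk}
\EE_T[L]=\EE_T\big[u+(1/2+\beta\varepsilon)d\big].
\end{equation}
With full source labels, the statistic $(12k/n)\sum_t\one\{X_t\text{ is rare}\}(Y_t-1/2)$ is unbiased for $\beta$ and has variance at most $36k/n$. Its projection $\widehat\beta$ onto $[-1,1]$ satisfies
\[
\EE[(\widehat\beta-\beta)^2]\le\min\{4,36k/n\}\le36(k/n)^{2b}.
\]
Substitute $\widehat\beta$ and the empirical law of the target covariates into \eqref{eq:csrisk}. The root mean squared error is at most $n^{-1/2}+6\varepsilon(k/n)^b\le3n^{-b}$.

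\paragraph{Selective labels alone:}
If $n<k^{1/a}$, average $L\one\{X\text{ is common}\}$, which is fully observed. The root mean squared error is at most $1/k+n^{-1/2}\le2n^{-a}$.

If $n\ge k^{1/a}$, form two subsamples of size $n'=\lfloor n/2\rfloor$. For each rare cell $i$, compute from the first subsample
\[
\widehat\sigma_i=\frac{2kM}{n'}\sum_{t=1}^{n'}(2D_t-1)\,s_t\,\one\{i_t=i\}.
\]
The cell has probability $1/(kM)$, and $\EE[(2D-1)s\mid i]=\sigma_i/2$. Hence $\EE\widehat\sigma_i=\sigma_i$ and $\EE\widehat\sigma_i^2\le1+4kM/n'$. On rare cells, $1/\pi_S=8/3-(4/3)s\sigma_i$. Accordingly, define $\widehat w(i,s)=8/3-(4/3)s\widehat\sigma_i$ on rare cells and $\widehat w=1$ on common cells. Estimate $\EE_S[L]$ by the average of $D\widehat w(X)L(X,Y)$ over the second subsample.

Given the first subsample, this estimate has bias
\[
\frac1{kM}\sum_{i\text{ rare}}\alpha_i(\widehat\sigma_i-\sigma_i),\qquad\alpha_i=-\tfrac43\,\EE_S[sDL\mid i].
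\]
By the definition of $\widehat\sigma_i$, this is an average of $n'$ i.i.d.\ variables bounded by $8/3$, minus its mean. Its second moment is thus at most $C/n$. The expected conditional variance is at most
\[
\frac1{n'}\EE[\widehat w(X)^2]\le\frac C{n'}\Big(1+\frac1k\Big(1+\frac{4kM}{n'}\Big)\Big)\le C'\Big(\frac1n+\frac M{n^2}\Big).
\]
Since $M\le2(k^{1/a})^{2-2a}\le2n^{2-2a}$, the mean squared error is at most $Cn^{-2a}$.

\paragraph{Both together:}
Given $n$, take $k=\lceil(3n)^a\rceil\ge2$, so that $H\ge9n^2$. Take $L(x,y)=y$, whose target risk is $1/2+\beta\varepsilon$. Draw $\beta$ and all the $\sigma_i$ independently and uniformly.

The cells of the $2n$ observed covariates are independent of these signs. Any two of them coincide with probability at most $1/(k^2M)+1/H=2/H$. The event $\mathcal E$ that all are distinct thus has probability at least $1-4n^2/H\ge1/2$.

Condition on $\beta$ and on a list of distinct cells. The $2n$ units then involve different signs $\sigma_i$, so they are independent. None of their laws depends on $\beta$:
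\begin{itemize}
\item For a target covariate, $s=\sigma_i$ is uniform.
\item For a common source unit, $s$ is uniform and $h$ is uniform given $s$. Thus $Y\sim\operatorname{Bern}(1/2)$ given $s$.
\item For a rare source unit, $s$ is uniform and $h$ is uniform given $s$. Thus $\PP(D=1\mid s)=1/2$ and $\PP(D=1,Y=1\mid s)=\EE[\pi_S/2-\beta h/16\mid s]=1/4$.
\end{itemize}
On $\mathcal E$, the posterior law of $\beta$ is therefore uniform, and every estimator has posterior mean squared error at least $\varepsilon^2$. It follows that $\RJ(n)\ge\varepsilon/\sqrt2$. Since $k\le2(3n)^a$, this is at least $n^{-ab}/C$. \qed

\subsubsection{Proof of Theorem~\ref{thm:nocompound}}

Two source units form one record of the model in which $P_T$ is replaced by $P_S$, with the second unit contributing only its covariate. By Theorem~\ref{thm:prevalence} with $\delta=k^{-3}$, at most $C(k\log^3k)^{1/(2a)}$ source units suffice for \eqref{eq:match} to hold for every statistic of $k$ labeled source cases.

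Let $\hpsi_{\mathrm{CS}}$ be any evaluator for covariate shift alone that uses $k$ observations and has worst-case root mean squared error $\varepsilon$. Set aside $k$ target covariates and let $F(z_{1:k})=[\hpsi_{\mathrm{CS}}(z_{1:k},X'_{1:k})]_0^1$. Apply \eqref{eq:match} with $c=\EE_T[L]$ conditionally on $X'_{1:k}$, and then average. This gives
\[
\EE\big[(\tF-\EE_T[L])^2\big]\le6(\varepsilon^2+k^{-2}).
\]
The number of records does not depend on $\hpsi_{\mathrm{CS}}$, so we may let $\varepsilon$ decrease to $\RCS(k)$. \qed

\subsection{Proof of Proposition~\ref{prop:nosim}}\label{app:nosim}

Let $\gamma=(2k)^{-1/4}\le1/2$ and $\zeta=e^{-\sqrt k/46}$, and choose an integer $H\ge(k^2+2n^2)/\zeta$. Covariates are pairs $(i,s)\in\{1,\dots,H\}\times\{\pm1\}$. The source law is uniform and $\pi_S=1$. For parameters $\sigma,\tau\in\{\pm1\}^H$, set
\[
\omega(i,s)=\frac{dP_T}{dP_S}(i,s)=1+\gamma s\sigma_i,\qquad\eta(i,s)=\frac{1+\gamma\tau_i}2.
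\]

\paragraph{Inference:}
Apply Proposition~\ref{prop:dml} with $\widehat\omega=1$, $\widehat K=\operatorname{Bern}(1/2)$, and $\overline\omega=3/2$. Both $\chi^2(x)$ and $\EE_T[(1-1/\omega)^2]$ equal $\gamma^2/(1-\gamma^2)\le1/3$. Hence $\Delta\le(16/9)\gamma^4=8/(9k)$ and $e^{2k\Delta}\le e^{16/9}<6$. This gives $\nall(k,0)\le30k$.

\paragraph{Simulation:}
Let $\mathcal A_{\sigma,\tau}$ be the set of samples $(i_t,s_t,y_t)_{t\le k}$ whose cells are distinct and which satisfy
\[
\sum_{t=1}^k\big(s_t\sigma_{i_t}+(2y_t-1)\tau_{i_t}\big)\ge\tfrac32k\gamma.
\]
For a labeled target sample, the summands are independent, lie in $[-2,2]$, and have mean $2\gamma$. Hoeffding's inequality bounds the probability of a one-sided deviation of $k\gamma/2$ by $e^{-k\gamma^2/32}\le\zeta$. The sample therefore lies in $\mathcal A_{\sigma,\tau}$ with probability at least $1-\zeta-k^2/H$.

Now draw $\sigma$ and $\tau$ uniformly, and consider any randomized map applied to $n$ records. With probability at least $1-2n^2/H$, the $2n$ observed cells are distinct. On this event, condition on the records and on the output. The pairs $(\sigma_i,\tau_i)$ are then independent across cells, with the following conditional means:
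\begin{itemize}
\item A cell seen in the source has $\EE\sigma_i=0$ and $|\EE\tau_i|=\gamma$.
\item A cell seen in the target has $|\EE\sigma_i|=\gamma$ and $\EE\tau_i=0$.
\item An unseen cell has $\EE\sigma_i=\EE\tau_i=0$.
\end{itemize}
If the output has distinct cells, its summands are thus independent with means at most $\gamma$. By Hoeffding's inequality, it lies in $\mathcal A_{\sigma,\tau}$ with conditional probability at most $\zeta$. An output with a repeated cell never lies in $\mathcal A_{\sigma,\tau}$.

On average over $(\sigma,\tau)$, the two probabilities of $\mathcal A_{\sigma,\tau}$ therefore differ by at least
\[
1-2\zeta-(k^2+2n^2)/H\ge1-3\zeta.
\]
The same bound holds for some fixed $(\sigma,\tau)$. \qed

\end{document}
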